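# ON THE MINIMAX THEOREM FOR STOCHASTIC LINEAR PROGRAMS WITH DISCRETE DECISIONS

Claude

*Autonomous unpublished manuscript*

**1.** ŽÁČKOVÁ [15] treats a stochastic linear program as a game in which nature picks the distribution of the data, and derives a minimax theorem from concavity in the decision vector $x\ge0$. The three cases which she solves have a further property: one distribution is least favourable for all $x$ at once. In these cases her minimax relation survives when $x$ is confined to integer points, or to any other set. We ask for which information about the data this happens.

We study a linearly penalized constraint $a\cdot x\le t$, where both $x\ge0$ and the real number $t$ belong to the decision. The random row $a$ has a compact range and satisfies finitely many Lipschitz moment conditions, whose right-hand sides are interior to the feasible ones.

The main results concern the case where only a convex range and the mean are known. There the minimax relation holds for all decision sets as soon as it holds for all sets of *two* integer points with linear profit (Theorem 3). For down-closed ranges we list all the cases in which it holds; they correspond to rooted forests (Theorem 4). For general polytopes the question is coNP-hard (Theorem 5).

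Under general moment conditions, a distribution that is least favourable for all decisions must be carried by a countable set independent of the values of the moments (Theorem 2). For one variable with known mean and bounds on convex moments, such distributions are described completely (Theorem 6).

The classical results in this direction are sufficient conditions. They cover the interval (the Edmundson–Madansky bound [10]), the mean absolute deviation (BEN-TAL and HOCHMAN [2]) and, by comonotone coupling, the box (MEILIJSON and NÁDAS [11]; see also the envelopes of TAWARMALANI, RICHARD and XIONG [14]). LONG, QI and ZHANG [9] keep information of box type and characterize the recourse problems that are supermodular. We keep the penalty and characterize the information. AIGNER et al. [1] give sufficient conditions for the minimax gap to vanish. If the signs of $x$ are free, the mean-and-range problem leads only to simplices, as in Choquet's theory [12]; LECLÈRE [8] has a related theorem on affine recourse. The other ranges found below owe their existence to the restriction $x\ge0$.

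**2.** We write $E_n$ for Euclidean space, $E_n^+$ for its non-negative orthant, $e_j$ for the unit vectors, $e$ for a vector of ones, and $y^+=\max(y,0)$.

Let $\Omega\subset E_n$ be compact and let $g=(g_1,\dots,g_k)$ be Lipschitz on $\Omega$. Denote by $\mathscr F(\mu)$ the set of distributions $F$ of a random vector $a\in\Omega$ for which
$$\mathsf E_Fg_i(a)=\mu_i\quad(i\le k_0),\qquad \mathsf E_Fg_i(a)\le\mu_i\quad(i>k_0).$$
This set is convex and weakly compact. *Throughout, $\mu$ is an interior point of the convex set $M=\{\mu:\mathscr F(\mu)\ne\emptyset\}$*, and $\mathscr F=\mathscr F(\mu)$.

A *decision* is a pair $h=(x,t)\in W=E_n^+\times E_1$. We identify it with the function $h(a)=a\cdot x-t$. For a non-empty $X\subset W$ and a real function $c$ on $X$, put $H(h,F)=c(h)-\mathsf E_Fh^+$. The minimax relation for the game $(X,\mathscr F,H)$ reads
$$\sup_{h\in X}\ \min_{F\in\mathscr F}H(h,F)=\min_{F\in\mathscr F}\ \sup_{h\in X}H(h,F).\tag{1}$$

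The function $\psi(h)=\max_{F\in\mathscr F}\mathsf E_Fh^+$ is continuous and positively homogeneous. A distribution attaining this maximum is *worst* for $h$. A distribution that is worst for every $h\in W$ is *dominant*.

**3.** The game describes one row of the program in [15], with profit $c$ and capacity $t$. A random right-hand side $b$ is included by adjoining $-b$ to $a$ and fixing the new coordinate of $x$ at 1. The difference between the two sides of (1) is what the decision maker gains by learning $F$ in advance. For finite $X$ it is also the gain from randomizing the decision; see DELAGE, KUHN and WIESEMANN [3] and [1].

Suppose a program has several rows, each with its own moment conditions and a dominant distribution. The product of these distributions is then least favourable for the whole program. With linear profit and linear penalties, the minimax problem becomes a linear program with one extra variable for each atom of each row. Integrality conditions may be added to it freely.

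**4.** We begin with an elementary equivalence and with the usual duality for moment problems (ISII [5]).

**Theorem 1.** *The following are equivalent:*

(i) *relation (1) holds for all $X$ and $c$;*

(ii) *it holds for all finite sets $X$ of integer points and all $c$;*

(iii) *a dominant distribution exists.*

Proof. If $F^*$ is dominant, both sides of (1) equal $\sup_XH(\cdot,F^*)$. So (iii) implies (i), and (i) contains (ii).

Assume (ii) and take $c=\psi$. The left side of (1) is 0, so a minimizer on the right is worst for all $h\in X$. By compactness, some distribution is worst for all integer points of $W$. By homogeneity and continuity it is dominant. ∎

**Lemma.** (i) *If $F\in\mathscr F$ is worst for $h$, there is a function $\ell=\lambda_0+\lambda\cdot g$ such that $\ell\ge h^+$ on $\Omega$, with equality on the support of $F$. For $i>k_0$ we have $\lambda_i\ge0$, and $\lambda_i=0$ unless $\mathsf E_Fg_i=\mu_i$.*

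(ii) *Let $S$ be the support of a dominant distribution and let $x\ge0$. Then $a\cdot x$ attains its maximum over $\Omega$ on $S$. If the mean of $a$ is prescribed, the same holds for the minimum.*

Proof. (i) The function $\varphi(\nu)=\max_{G\in\mathscr F(\nu)}\mathsf E_Gh^+$ is finite and concave on $M$, and non-decreasing in $\nu_i$ for $i>k_0$. It has a supergradient $\lambda$ at the interior point $\mu$, and $\lambda_i\ge0$ for $i>k_0$. Put $\ell(a)=\varphi(\mu)+\lambda\cdot(g(a)-\mu)$. Then $\ell(a)\ge\varphi(g(a))\ge h(a)^+$. The remaining assertions follow from
$$\varphi(\mu)=\mathsf E_Fh^+\le\mathsf E_F\ell\le\varphi(\mu).$$

(ii) Every $a^0\in\Omega$ is an atom of some member of $\mathscr F$, because $\mu=\varepsilon g(a^0)+(1-\varepsilon)\nu$ with $\nu\in M$ for small $\varepsilon>0$. For $t=\max_Sa\cdot x$ we have $\psi(x,t)=0$, and hence $a^0\cdot x\le t$. For the minimum, use $(-h)^+=h^+-h$. ∎

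Call $v\in\Omega$ a *corner* if, for some $\lambda\in E_k$,
$$\lambda\cdot(g(a)-g(v))\ge\sum_{j=1}^n(a_j-v_j)^+\qquad\text{for all }a\in\Omega.\tag{2}$$
This notion does not involve $\mu$.

**Theorem 2.** *There are at most countably many corners. A dominant distribution, if it exists, is unique. Its support $S$ consists of corners, and the points $g(v)$, $v\in S$, are affinely independent. In particular $|S|\le k+1$.*

Proof. Let $v\ne\tilde v$ be corners with multipliers $\lambda,\tilde\lambda$. Adding (2) for $v$ at $a=\tilde v$ to (2) for $\tilde v$ at $a=v$ gives
$$(\lambda-\tilde\lambda)\cdot(g(\tilde v)-g(v))\ge\|\tilde v-v\|_1 .$$
If $\gamma$ is a Lipschitz constant of $g$ for the norms $\|\cdot\|_1$, it follows that $\|\lambda-\tilde\lambda\|_\infty\ge1/\gamma$. A uniformly separated subset of $E_k$ is at most countable.

Let $F^*$ be dominant and $v\in S$. Apply the Lemma to the $n$ decisions $(e_j,v_j)$ and add the resulting functions $\ell$. Their sum vanishes at $v$, which gives (2).

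The values $\mathsf E(a\cdot x-t)^+$, $t\in E_1$, determine the law of $a\cdot x$. For two dominant distributions, the polynomials $x\mapsto\mathsf E(a\cdot x)^q$, $q=1,2,\dots$, therefore agree on $E_n^+$. So all moments agree, and the distributions coincide because $\Omega$ is compact.

Since $S$ is at most countable, $F^*$ is purely atomic. An affine dependence among the $g(v)$ for finitely many atoms $v$ would let us perturb their masses in two opposite directions within $\mathscr F$. Both perturbed distributions would be dominant, as their average is. This contradicts uniqueness. Hence there are at most $k+1$ atoms, and they make up $S$. ∎

**Corollary.** *Let $\Omega$ be a convex body and let $g$ be differentiable in a neighbourhood of it. If $\Omega$ is a polytope, a dominant distribution is carried by its vertices. If $n\ge2$ and $\Omega$ has a smooth boundary, no dominant distribution exists.*

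Proof. At a corner $v$, (2) gives $\lambda\cdot Dg(v)d\ge\sum_jd_j^+$ for all $d$ in the closed tangent cone of $\Omega$. If both $d$ and $-d$ lie in this cone, then $0\ge\|d\|_1$. So the cone contains no line. ∎

**5.** In Sections 5–7 only the range and the mean are known. Thus $\Omega=K$ is a convex body, $\mu$ is an interior point of $K$, and the conditions are $\mathsf E_Fa=\mu$. The functions $\ell$ of the Lemma are now affine.

**Theorem 3.** *For a known range and mean, suppose that (1) holds whenever $X$ consists of two integer points and $c$ is linear. Then a dominant distribution exists, and (1) holds for all $X$ and $c$.*

Proof. Given two integer decisions $h\ne\tilde h$, choose a linear $c$ with $c(h)-\psi(h)=c(\tilde h)-\psi(\tilde h)$. A minimizer on the right side of (1) is then worst for both. By homogeneity, continuity and compactness, *any two decisions have a common worst distribution*.

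Put $\hat a=(a,1)$ and $z=\hat\mu$, and let $C$ be the closed pointed cone generated by the $\hat a$, $a\in K$. We regard affine functions of $a$ as linear functions of $\hat a$, and write $u\preceq y$ for $y-u\in C$.

For $y\in C$, let $A(y)$ be the smallest face of $C$ containing $y$. It is a closed cone, and consists of the non-negative multiples of the vectors $u$ with $0\preceq u\preceq y$. A linear function that is non-negative on $C$ and zero at $y$ vanishes on $A(y)$.

Let $J=\{y:0\preceq y\preceq z\}$. For $F\in\mathscr F$ the vector $\mathsf E_F(\hat a\,1_{h>0})$ lies in $J$; compare the lift zonoids of [6]. Conversely, for $y\in J$ the decomposition $z=y+(z-y)$ defines a member of $\mathscr F$ with at most two atoms and with $\mathsf Eh^+=h(y)^++h(z-y)^+$. Hence
$$\psi(h)=\max_{y\in J}h(y).$$

Call $h$ *regular* if this maximum is attained at a single point $y(h)$. A support function is differentiable almost everywhere, so almost every $h$ is regular [13, §25]. For regular $h$ and $y=y(h)$, uniqueness of the maximizer gives
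$$h>0\ \text{ on }A(y)\setminus\{0\},\qquad h<0\ \text{ on }A(z-y)\setminus\{0\}.\tag{3}$$
Moreover, $y(h)=\mathsf E_F(\hat a\,1_{h>0})$ for every $F$ that is worst for $h$.

Let $h,\tilde h\in W$ be regular. Take a common worst distribution and split the event $\tilde h>0$ according to whether $h>0$. This gives
$$y(\tilde h)=u+w,\qquad 0\preceq u\preceq y(h),\qquad 0\preceq w\preceq z-y(h).\tag{4}$$
If $\tilde h\le h$ on $K$, then $w=0$. The rest of the proof has four steps.

(a) *If $h\in W$ is regular, then $y(\tilde h)=y(h)$ for all regular $\tilde h\in W$ near $h$.* The cones in (3) are closed, so these inequalities remain true with $\tilde h$ in place of $h$ and the same $y$. By (4),
$$\tilde h(y(\tilde h))\le\tilde h(u)\le\tilde h(y(h)),$$
and the claim follows.

(b) *Construction of $F^*$.* Call $x>0$ *good* if $(x,t)$ is regular for almost all $t$. By Fubini's theorem, almost every $x>0$ is good.

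For good $x$ and regular values $t<\tilde t$, (4) gives $\tilde y\preceq y$, where $y=y(x,t)$ and $\tilde y=y(x,\tilde t)$. If $\tilde y\ne y$, then $y-\tilde y$ lies in $A(y)$ and in $A(z-\tilde y)$, hence by (3) not in $A(\tilde y)$. Thus $\dim A(\tilde y)<\dim A(y)$. The values $y(x,t)$ therefore form a chain
$$z=y_0\succ y_1\succ\dots\succ y_{r+1}=0,\qquad r\le n .$$

Fix a good $x$ for which $r$ is largest. Choose regular decisions $h_i=(x,t_i)$ with $y(h_i)=y_i$, $0\le i\le r+1$. Write
$$y_i-y_{i+1}=\pi_i\hat v_i,\qquad \pi_i>0,\quad v_i\in K .$$
Let $F^*$ give mass $\pi_i$ to $v_i$. Then $F^*\in\mathscr F$. By (3), $h_i(v_j)$ is positive for $j\ge i$ and negative for $j<i$. Hence $v_0\cdot x<\dots<v_r\cdot x$.

Take a small open neighbourhood $U\subset E_n^+$ of $x$ in which this order persists. By (a), the chain of each good $\tilde x\in U$ contains all the $y_i$. By the maximality of $r$, it contains nothing else. For almost all $h\in U\times E_1$ we thus have
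$$\psi(h)=\max_ih(y_i)\le\mathsf E_{F^*}h^+ .$$
By continuity, $F^*$ is worst for all $h\in U\times E_1$.

(c) *For $0\le i\le r$, the space $N_i=\operatorname{span}A(y_i)\cap\operatorname{span}A(z-y_{i+1})$ consists of multiples of $\hat v_i$.* Let $\tilde x\in U$ and $h=(\tilde x,\,v_i\cdot\tilde x)$, and take $\ell$ from the Lemma for $F^*$ and $h$. Both $\ell$ and $\ell-h$ are non-negative on $C$.

The first function vanishes at $\hat v_0,\dots,\hat v_i$, hence at $z-y_{i+1}$. The second vanishes at $\hat v_i,\dots,\hat v_r$, hence at $y_i$. So both vanish on $N_i$, and so does $h$. Every $(d,d_0)\in N_i$ thus satisfies $\tilde x\cdot(d-d_0v_i)=0$ for all $\tilde x\in U$. This gives $d=d_0v_i$.

(d) *$F^*$ is dominant.* Let $\tilde h\in W$ be any regular decision. Applying (4) to each $h_i$, write
$$y(\tilde h)=u_i+w_i,\qquad 0\preceq u_i\preceq y_i,\qquad 0\preceq w_i\preceq z-y_i .$$
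Here $u_0=y(\tilde h)$ and $u_{r+1}=0$. The vector $u_i-u_{i+1}=w_{i+1}-w_i$ lies in $N_i$, so it equals $\alpha_i\hat v_i$ for some real $\alpha_i$.

Take $\ell$ from the Lemma for $F^*$ and $h_{i+1}$, and put $f=\ell-h_{i+1}$. Then $f\ge0$ on $C$, $f(y_{i+1})=0$ and $f(\hat v_i)>0$. Consequently $f(u_{i+1})=0$, and
$$0\le\alpha_if(\hat v_i)=f(u_i)\le f(y_i)=\pi_if(\hat v_i).$$
Thus $0\le\alpha_i\le\pi_i$, and
$$\psi(\tilde h)=\sum_i\alpha_i\tilde h(v_i)\le\sum_i\pi_i\tilde h(v_i)^+=\mathsf E_{F^*}\tilde h^+ .$$
Regular decisions are dense in $W$, so $F^*$ is dominant. Theorem 1 completes the proof. ∎

The only candidate for a dominant distribution can be found by a greedy rule, starting from $\mu$.

**Corollary.** *Let $F^*$ be dominant with atoms $v_0,\dots,v_r$, and let $x>0$ satisfy $v_0\cdot x<\dots<v_r\cdot x$. Let $\mu^i$ be the conditional mean of $F^*$ on $\{v_0,\dots,v_i\}$, so that $\mu^r=\mu$. Then $v_i$ is the unique maximizer of $a\cdot x$ on the smallest face of $K$ containing $\mu^i$. For $i\ge1$, the ray from $v_i$ through $\mu^i$ leaves $K$ at $\mu^{i-1}$.*

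Proof. The function $\ell$ for $t=v_i\cdot x$ vanishes at $\mu^i$, hence on the face in question. So $a\cdot x\le t$ on that face, which contains $v_i$. The same holds for all neighbouring $x$, which gives uniqueness. The function $\ell$ for $t=v_{i-1}\cdot x$ is non-negative on $K$, zero at $\mu^{i-1}$ and positive at $v_i$. This proves the last assertion. ∎

**6.** Suppose now that $K\subset E_n^+$ is *down-closed*: if $a\in K$ and $0\le\tilde a\le a$, then $\tilde a\in K$. Up to translation, this class includes boxes, budget sets and the positive parts of $\ell_p$-balls. Rescale the coordinates so that $\max_Ka_j=1$ for every $j$. Then all $e_j$ belong to $K$.

Let $T$ be a rooted forest on $\{1,\dots,n\}$. A *chain* of $T$ is a set of nodes, possibly empty, of any two of which one is an ancestor of the other. Denote by $K(T)$ the convex hull of the indicator vectors of the chains. Let $v^j$ be the indicator vector of the set formed by $j$ and its ancestors.

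**Theorem 4.** *For a down-closed range $K$, scaled as above, and an interior mean $\mu$, a dominant distribution exists if and only if $K=K(T)$ for a rooted forest $T$ such that*
$$\pi_j:=\mu_j-\sum_{i\text{ a child of }j}\mu_i\ \ge\ 0\qquad(j=1,\dots,n).\tag{5}$$
*The dominant distribution then gives mass $\pi_j$ to $v^j$ and the remaining mass to the origin.*

Proof. Let $F^*$ be dominant with support $S$. Part (ii) of the Lemma, with $x=e$, shows that $0\in S$. For $t\ge0$ the function $\ell$ of the Lemma therefore has the form $\lambda\cdot a$, with $\lambda_j=\ell(e_j)\ge0$. Hence
$$\lambda_j=0\quad\text{whenever some }v\in S\text{ has }v_j>0\text{ and }v\cdot x\le t.\tag{6}$$

If $v\in S$ and $v_j>0$, apply (6) with $x=e_j$ and $t=v_j$. We get $0=\ell(e_j)\ge1-v_j$. Thus $S\subset\{0,1\}^n$. The sets $S_j=\{v\in S:v_j=1\}$ have probability $\mu_j>0$.

Suppose that neither of $S_i,S_j$ contains the other. Then (6), with $x=e_i+e_j$ and $t=1$, gives $\lambda_i=\lambda_j=0$. If $S_i$ and $S_j$ had a common point, $e_i+e_j$ would belong to $K$, and we would have $0=\ell(e_i+e_j)\ge1$. So any two of the sets $S_j$ are nested or disjoint.

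Declare $j$ an ancestor of $i$ if $S_j\supsetneq S_i$, or if $S_j=S_i$ and $j<i$. The ancestors of any node are mutually comparable, so this defines a rooted forest $T$. The children of $j$ correspond to disjoint subsets of $S_j$, which proves (5).

A set of nodes is a chain exactly when its indicator vector lies below a point of $S$. Hence $S\subset K(T)\subset K$. By part (ii) of the Lemma, the support functions of $K$ and $K(T)$ agree on $E_n^+$. Both sets are down-closed, so their support functions take the same value at $x$ as at $(x_1^+,\dots,x_n^+)$. Therefore $K=K(T)$.

Conversely, let $K=K(T)$ and let (5) hold. The sum of the $\pi_j$ equals the sum of the $\mu_i$ over the roots. It is at most 1, since a chain contains at most one root. So the stated distribution $F^*$ exists, and summing (5) over a node and its descendants shows that its mean is $\mu$.

For $t\le0$ every member of $\mathscr F$ is worst. For $t>0$ we use the majorant familiar from the case of the box. Put $\phi(y)=(y-t)^+$ and
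$$\lambda_j=\phi(v^j\cdot x)-\phi(v^j\cdot x-x_j).$$
By telescoping, $\lambda\cdot v^j=\phi(v^j\cdot x)$.

List the nodes of a chain as $j_1,j_2,\dots$, ancestors first, and put $\sigma_0=0$ and $\sigma_q=x_{j_1}+\dots+x_{j_q}$. Since $x\ge0$, we have $\sigma_q\le v^{j_q}\cdot x$. Convexity of $\phi$ gives $\lambda_{j_q}\ge\phi(\sigma_q)-\phi(\sigma_{q-1})$. Summing over $q$, we obtain $\lambda\cdot a\ge\phi(a\cdot x)$ at the indicator vector of every chain, and hence on $K$. Equality holds on the support of $F^*$. Thus $\mathsf E_Fh^+\le\lambda\cdot\mu=\mathsf E_{F^*}h^+$ for all $F\in\mathscr F$. ∎

**Corollary.** *A down-closed range, scaled as above, admits a dominant distribution for every interior mean if and only if*
$$K=\Big\{a\ge0:\ \sum_{B\in\mathscr B}\max_{j\in B}a_j\le1\Big\}$$
*for some partition $\mathscr B$ of $\{1,\dots,n\}$.*

Proof. For $\mu=\varepsilon e$ with small $\varepsilon>0$, condition (5) allows each node at most one child. So $T$ is a union of paths, and $K(T)$ has the stated form. Conversely, for any $\mu$, arrange each block as a path along which $\mu_j$ does not increase. ∎

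A single block gives the box of [15], and blocks of size one give the simplex. For other ranges the answer can depend on the mean. For instance, $\{a\in[0,1]^3:a_1+a_2\le1\}$ admits a dominant distribution exactly when $\mu_3\ge\mu_1+\mu_2$.

The budget set $\{a\in[0,1]^n:a\cdot e\le\Gamma\}$, $1<\Gamma<n$, is never of the form $K(T)$. For $\Gamma<2$ it has fractional vertices. For $\Gamma\ge2$ all pairs would be chains, and $K(T)$ would be the cube. By Theorems 3 and 4, at *every* interior mean of a budget set, some choice between two integer decisions violates (1).

**7.** No efficiently verifiable criterion of this kind exists for general polytopes, unless P = NP. The following theorem is akin to the hardness of zonotope containment (KULMBURG and ALTHOFF [7]). Here, however, the points must be in convex position and only non-negative directions may be used.

**Theorem 5.** *Given the $n+2$ rational vertices of a polytope $K\subset E_n$ and a rational interior mean $\mu$, it is coNP-hard to decide whether a dominant distribution exists.*

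Proof. It is NP-complete to decide whether a graph with $s$ nodes and $m\ge1$ edges has a cut of at least $\kappa\ge1$ edges [4]. Put
$$\Phi(u)=\sum_{\text{edges }ij}|u_i-u_j|-2m\sum_{i=1}^s(|u_i|-1)^+,\qquad \Sigma=\{u\ge-e:\ (u+e)\cdot e\le2s\}.$$
The simplex $\Sigma$ contains $[-1,1]^s$. Truncating the coordinates to $[-1,1]$ does not decrease $\Phi$, and $\Phi$ is convex on that cube. Hence $\max_\Sigma\Phi$ is twice the size of a largest cut.

Let $R=2s$, $B=2sm+1$ and $L=BR-2sm+2\kappa-1>R$. Consider the following affine functions $f$ of $u$, with weights $w_f$.

| $f$ | $u_i-u_j$ for each edge | $u_i+1$ and $u_i-1$ for each node | $0$ | $R$ | $L$ |
|---|---|---|---|---|---|
| $w_f$ | $-1$ | $m$ each | $m$ | $-B$ | $1$ |

The weights sum to zero, and all the functions except $L$ satisfy $|f|\le R$ on $\Sigma$. Each $f$ supplies two coordinates $f(u)$ and $-f(u)$ of a vector $y(u)$, each with weight $w_f/2$. Let $n+2$ be the number of coordinates and $w$ the vector of their weights. Both $e$ and all $y(u)$ lie in $Y=w^\perp$.

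Put $D(y)=\sum_iw_i|y_i|$. Then
$$D(y(u)-te)=\sum_fw_f\max(|f(u)|,|t|).$$
For $u\in\Sigma$ this is non-decreasing in $|t|\in[0,R]$, because the term of the function 0 compensates the edge terms. It equals $2\kappa-1-\Phi(u)$ at $t=0$, and $L-R>0$ at $t=R$.

Let $u^0,\dots,u^s$ be the vertices of $\Sigma$. The vectors $e,y(u^0),\dots,y(u^s)$ are linearly independent, as the coordinates belonging to $0$, $L$ and $u_i+1$ show. Complete them to a basis $e,y^1,\dots,y^n$ of $Y$ by rational vectors $y(u^0)+\eta$ with $\|\eta\|_\infty\le\varepsilon=1/(2\|w\|_1)$. This can be done in polynomial time.

Define $v_i=(y_i^1,\dots,y_i^n)$ for $i=1,\dots,n+2$. These points span $E_n$ affinely, and their affine dependences are the multiples of $w$. Since $w$ has at least two entries of each sign, they are the vertices of their convex hull $K$. Take the interior point $\mu=\sum_i|w_i|v_i/\|w\|_1$.

Any member of $\mathscr F$ can be spread to the vertices without changing its mean or decreasing any $\mathsf Eh^+$. The members carried by the vertices form a segment. Its ends $F^+$ and $F^-$ have masses proportional to $w_i^+$ and $(-w_i)^+$. The difference $\mathsf E_{F^+}h^+-\mathsf E_{F^-}h^+$ is a positive multiple of
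$$D_h=\sum_iw_i|h(v_i)|=2\sum_iw_ih(v_i)^+=2\sum_iw_i(-h(v_i))^+ .$$
So a dominant distribution exists exactly when $D_h$ does not take both signs on $W$.

We may assume $x\cdot e=1$. Then $(v_i\cdot x)_i=y(u)+\eta$ with $u\in\Sigma$ and $\|\eta\|_\infty\le\varepsilon$. Every $u\in\Sigma$ occurs with $\eta=0$.

If a cut of at least $\kappa$ edges exists, $D_h$ is negative for some $h$ with $t=0$ and positive for some $h$ with $t=R$.

Otherwise $\Phi\le2\kappa-2$, and for $|t|\le R+\varepsilon$ we get $D_h\ge1-2\varepsilon\|w\|_1=0$. For $|t|>R+\varepsilon$, all the values $v_i\cdot x$ with $w_i<0$ lie on the same side of $t$. One of the last two expressions for $D_h$ then has no negative term. Thus a dominant distribution exists if and only if there is no such cut. ∎

**8.** Žáčková [15, Section 6] notes that a bound on the variance makes her problem considerably harder. The next theorem shows which bounds on dispersion preserve the property of her solved cases.

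Let $n=1$ and $\Omega=[\beta',\beta'']$. Let the conditions be $\mathsf Ea=\mu_1$ and $\mathsf Eg_i\le\mu_i$ for $2\le i\le k$, where the $g_i$ are convex and Lipschitz.

**Theorem 6.** *Under these conditions, $F^*\in\mathscr F$ is dominant if and only if its support $S$ contains $\beta'$ and $\beta''$ and, for every other $s\in S$, some bound is attained, $\mathsf E_{F^*}g_i=\mu_i$, whose function $g_i$ is an affine function plus a positive multiple of $|a-s|$.*

Proof. Let $F^*$ be dominant. The endpoints lie in $S$ by part (ii) of the Lemma. For another $s\in S$, take $\ell$ for the decision $(1,s)$. This function is convex, majorizes $(a-s)^+$, and equals it at $\beta'$, $s$ and $\beta''$. Hence it equals $(a-s)^+$ on all of $\Omega$.

Every $g_i$ with $i\ge2$ and $\lambda_i>0$ is therefore affine on each side of $s$, and at least one of them has a kink at $s$. Its bound is attained, by the Lemma.

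Conversely, the condition makes $S$ finite. For $F\in\mathscr F$ the function $\rho_F(t)=\mathsf E_F(a-t)^+$ is convex, and $\rho_F\le\rho_{F^*}$ at every point of $S$. Between consecutive points of $S$ the function $\rho_{F^*}$ is affine, and outside $\Omega$ the two functions agree. So $\rho_F\le\rho_{F^*}$ everywhere. ∎

Thus a single convex bound that excludes the two-point distribution on $\{\beta',\beta''\}$ preserves (1) for all decision sets only if it bounds the mean absolute deviation from some point. In this sense the construction of [2] is the only possible one.

Under such further conditions, no fixed number of decisions can replace the number two in Theorem 3. Let $\Omega=[0,N+1]$ with $N\ge3$, let $F_0$ be uniform on $\{0,\dots,N+1\}$, and let $\varepsilon>0$ be small. Prescribe the mean of $F_0$ and the bounds
$$\rho_F(j)\le\rho_{F_0}(j)\quad(1\le j\le N),\qquad \sum_{j=1}^N\rho_F(j)\le\sum_{j=1}^N\rho_{F_0}(j)-\varepsilon .$$
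For $1\le l\le N$, let $F_l$ arise from $F_0$ by moving mass $\varepsilon$ from each of $l-1$ and $l+1$ to $l$. Then $F_l\in\mathscr F$, and $F_l$ is worst for $(1,t)$ whenever $|t-l|\ge1$. Each decision rules out at most two values of $l$, so (1) holds whenever $|X|<N/2$. A dominant distribution, however, would attain all of the first $N$ bounds and violate the last one.

**9.** When the mean is prescribed, the results carry over to the two-sided penalties of [15, Section 9], which differ from a multiple of $y^+$ by a linear term. The sign of $x$, on the other hand, is essential. Suppose that a distribution with known range $K$ and interior mean is worst for all $x\in E_n$ and all $t$. The proof of part (ii) of the Lemma then gives $K=\operatorname{conv}S$, and $K$ is a simplex by Theorem 2.

Finally, the countable set in Theorem 2 cannot be replaced by a finite one, even if only the mean is prescribed and every mean admits a dominant distribution. In $E_3$ let
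$$K=\operatorname{conv}\{e,-e,q_0,q_1,\dots\},\qquad q_j=\tfrac16(2^{-j},4^{-j},0).$$
This convex body is the union of the tetrahedra $\Delta_l=\operatorname{conv}\{e,-e,q_l,q_{l+1}\}$.

Let $x\ge0$ with $x\cdot e=1$, put $f=|h|$, and let $\ell$ be the affine function equal to $f$ at the vertices of $\Delta_l$. Since $8q_{j+1}-6q_j+q_{j-1}=0$, we have
$$8\ell(q_{j+1})-6\ell(q_j)+\ell(q_{j-1})=3\ell(0)=3\max(1,|t|).$$
The same combination of the values of $f$ equals $3|t|$ if $t\notin[0,\frac16]$, and is at most $\frac32$ otherwise.

Put $\delta_j=2^j(\ell-f)(q_j)$. It follows that $2(\delta_{j+1}-\delta_j)\ge\delta_j-\delta_{j-1}$. As $\delta_l=\delta_{l+1}=0$, all $\delta_j$ are non-negative, so $\ell\ge f$ on $K$. For $\mu\in\Delta_l$, the barycentric distribution on the vertices of $\Delta_l$ therefore maximizes $\mathsf E|h|$, and with it $\mathsf Eh^+$. It is dominant, and every $q_l$ occurs as an atom for some interior mean.

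## Summary

The paper asks when the minimax theorem for a linearly penalized random constraint $a\cdot x\le t$ holds on every set of decisions $(x,t)$ with $x\ge0$. For a known compact convex range and an interior mean, it suffices to test sets of two integer decisions (Theorem 3). In that setting the down-closed ranges with this property are given by rooted forests compatible with the mean (Theorem 4), and recognition for general polytopes is coNP-hard (Theorem 5). For finitely many Lipschitz moment conditions on a compact range, with interior right-hand sides, the property forces nature's strategy onto a fixed countable set (Theorem 2). For one variable with known mean and convex bounds, the interior atoms of that strategy come only from bounds on mean absolute deviations (Theorem 6).
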